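# Second-order methods between convex minimization and variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a second-order condition number $\kappa$, optimal Newton-type methods need about $\kappa^{2/7}$ oracle calls on strongly convex minimization problems, and about $\kappa^{2/5}$ calls on strongly monotone variational inequalities. The two classes differ only by the skew-symmetric part of the Jacobian. We find the complexity, up to absolute constants, for every concave modulus of continuity of this part. It is $(N\kappa)^{2/7}$, where $N\in[1,\kappa^{2/5}]$ is an explicit measure of asymmetry. The lower bound covers randomized methods. We also settle the case of an operator $\nabla f+h$ with convex $f$ and monotone $h$. If the two terms have separate oracles, the optimal numbers of calls are $\kappa_f^{2/7}$ and $\kappa_h^{2/5}$. If only the sum can be observed, and $1\le\kappa_h\le\kappa_f$, the complexity of the same problems is $\kappa_f^{2/7}\kappa_h^{4/35}$.

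**Keywords:** variational inequalities, convex optimization, Newton's method, acceleration, oracle complexity, lower bounds.

## 1 Introduction

**Motivation.** Let $Q$ be a closed convex set. Consider the problem

$$\text{Find } x^*\in Q:\quad \langle g(x^*),u-x^*\rangle\ge 0\quad\forall u\in Q, \tag{1.1}$$

where $g$ is strongly monotone with parameter $\mu$, and its Jacobian is Lipschitz continuous with constant $L$. We are given $x_0\in Q$ with $\|x_0-x^*\|\le D$, and we put $\kappa=LD/\mu$.

In [16], Nesterov applied the same regularized Newton step to problem (1.1) and to its particular case $g=\nabla f$. His methods reach the region of quadratic convergence in $O(\kappa)$ and $O(\kappa^{1/3})$ steps respectively. Both estimates have since been improved, but a gap between them remains. For minimization the right order is $\kappa^{2/7}$ [15, 2, 12, 5]. For variational inequalities the exponent was lowered to $2/3$ in [14], and recently to $2/5$, which is optimal up to logarithmic factors [20, 21].

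The only difference between the two classes is the operator

$$K_g(x)=\tfrac12\big(g'(x)-g'(x)^*\big),$$

which vanishes for gradients. For a saddle-point problem it consists of the mixed second derivatives, and for a game it measures the deviation from a potential game. The results above treat any operator with $K_g\neq0$ as a general one. In this paper we determine how the complexity depends on $K_g$. Assume that

$$\|K_g(x)-K_g(y)\|\le\omega(\|x-y\|),\quad x,y\in Q, \tag{1.2}$$

where $\omega$ is concave and nondecreasing, and $0\le\omega(r)\le Lr$. The choice $\omega(r)=Lr$ is always possible. Define

$$N=\min\{\nu\ge1:\ \omega(D\nu^{-3/2})\le\mu\nu\}, \tag{1.3}$$

where $\nu$ is real. Our main result (Theorems 3 and 4) is that, for $\kappa$ above an absolute constant, the number of oracle calls needed for dividing the distance bound by 16 is

$$\Theta\big((N\kappa)^{2/7}\big). \tag{1.4}$$

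The same number of calls suffices for entering the region of quadratic convergence. Here are some particular cases.

| $\omega(r)$ | Complexity |
|---|---|
| $0$ | $\kappa^{2/7}$ |
| $\min\{\beta,Lr\}$, with $1\le\beta/\mu\le\kappa^{2/5}$ | $\kappa^{2/7}(\beta/\mu)^{2/7}$ |
| $Hr$, with $\mu/D\le H\le L$ | $\kappa^{2/7}(HD/\mu)^{4/35}$ |
| $Lr$ | $\kappa^{2/5}$ |

The first and last exponents are the known ones. To the best of our knowledge, both the upper and the lower bounds between them are new.

One could expect a sum of two terms in place of the product (1.4). Indeed, let $g=\nabla f+h$ with convex $f$ and monotone $h$. For first-order methods, the costs of the two terms add up [7, 13], and the same holds for sums of convex functions in high-order methods [10]. We prove such a statement for second-order methods, with the optimal exponents $2/7$ and $2/5$ (Theorem 2). However, the hard operators behind (1.4) also have the form $\nabla f+h$. So a method that sees the two terms is polynomially faster than every method that sees only their sum. This happens although the second method receives the whole Jacobian and can split it into symmetric and skew-symmetric parts.

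The closest earlier results on weak asymmetry concern first-order methods. They are the spectral analysis of linear games in [3], and the upper bounds for weakly coupled saddle-point problems in [18]. As in [18], we place an accelerated method inside an outer proximal process. Spectral arguments cannot give our lower bound, since one call of a second-order oracle reveals an affine operator completely.

Several ingredients of our methods are known. We use contracted subproblems [8], the hybrid extragradient inequality [17], steps restricted to balls [6], and weights fixed in advance with an amortized count of inner steps [12]. The monotone term is treated by anchoring [9, 11], which also underlies the recent progress on the exponent $2/5$. Inertial schemes with separate treatment of potential and non-potential terms were studied in [1]. In the lower bound, the passage to randomized methods is the standard one [19, 4].

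**Contents.** Section 2 contains two auxiliary results on Newton steps in a ball. In Section 3 we analyze an accelerated scheme for a sum of two operators. All our methods are obtained from it. Section 4 treats separate oracles, and Section 5 gives the upper bound in (1.4). In Section 6 we construct the hard operator and prove the lower bound. Section 7 contains final remarks.

**Notation.** We work in a finite-dimensional Euclidean space $E$. For a closed convex set $C$, we denote by $\pi_C$ the projection onto $C$, and put

$$C(z,r)=\{x\in C:\ \|x-z\|\le r\}.$$

All operators are continuously differentiable. An operator $G$ is called *$\mu$-monotone* on $C$ if $\langle G'(x)u,u\rangle\ge\mu\|u\|^2$ for all $x\in C$ and $u\in E$, and *monotone* if this holds with $\mu=0$. The Lipschitz constant of $G'$ is $L(G)$, and the skew-symmetric part of $G'(x)$ is $K_G(x)$. Problem (1.1) with operator $G$ and set $C$ is denoted by $\mathrm{VI}(G,C)$.

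A *call* of the oracle for $G$ returns $G(x)$ and $G'(x)$ at a feasible point $x$. Only calls are counted. The symbols $O$ and $\Theta$ hide absolute constants.

## 2 Newton steps in a ball

We say that $w\in C$ is an *$\epsilon$-solution* of $\mathrm{VI}(G,C)$ if we know a *residual* $e\in E$, $\|e\|\le\epsilon$, such that

$$\langle G(w)-e,u-w\rangle\ge0\quad\forall u\in C. \tag{2.1}$$

In this section $G$ is $\mu$-monotone with $\mu>0$, and $x^*$ is the unique solution of $\mathrm{VI}(G,C)$. Inequality (2.1) at the single point $u=x^*$ gives $\mu\|w-x^*\|^2\le\langle e,w-x^*\rangle$. Hence

$$\|w-x^*\|\le\epsilon/\mu. \tag{2.2}$$

We shall use two simple facts. If $x^*\in C(z,r)$, then $x^*$ also solves the problem on $C(z,r)$. If $w$ is an $\epsilon$-solution on $C(z,r)$ and $\|w-z\|<r$, then it is an $\epsilon$-solution on $C$.

The *Newton step* from $z\in C$ with radius $r$ is the solution $w$ of the variational inequality on $C(z,r)$ with the affine operator $G(z)+G'(z)(\cdot-z)$. It satisfies (2.1) on $C(z,r)$ with

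$$e=G(w)-G(z)-G'(z)(w-z),\qquad\|e\|\le\tfrac12L(G)r^2. \tag{2.3}$$

The step and its residual cost two calls.

Let us fix $\delta>0$. A *local solver* is any procedure that, given $z\in C$, returns a $\delta$-solution of $\mathrm{VI}(G,C(z,3\delta))$.

**Lemma 1** *Let $G$ be $1$-monotone. Starting from $z_0\in C$, let $z_{i+1}$ be the output of a local solver at $z_i$, and stop as soon as $\|z_{i+1}-z_i\|<3\delta$. This process returns a $\delta$-solution of $\mathrm{VI}(G,C)$ after at most $2+\frac{\|z_0-x^*\|^2}{9\delta^2}$ steps.*

**Proof:**
The last point is interior to its ball, so it is a $\delta$-solution on $C$. Consider a step with $\|z_{i+1}-z_i\|=3\delta$. If $\langle z_{i+1}-z_i,x^*-z_{i+1}\rangle\ge0$, then

$$\|z_{i+1}-x^*\|^2\le\|z_i-x^*\|^2-9\delta^2.$$

Otherwise $z_{i+1}+\tau(x^*-z_{i+1})\in C(z_i,3\delta)$ for small $\tau>0$. Then (2.1) holds for $w=z_{i+1}$ and $u=x^*$, and so $\|z_{i+1}-x^*\|\le\delta$. In this case the next ball contains $x^*$. Therefore $\|z_{i+2}-x^*\|\le\delta$, and the next step is the last one. □

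The second lemma reduces the whole problem to halving the distance.

**Lemma 2** *Let $\|x_0-x^*\|\le D$. Suppose that, for every $d\le D$, a feasible point within distance $d$ of $x^*$ can be transformed into a feasible point within distance $d/2$ by $O(1+T(d/D)^{2/7})$ calls. Then an $\epsilon$-solution can be found by*

$$O\Big(1+T+\ln\big(1+\tfrac{L(G)D}{\mu}\big)+\ln\ln\big(3+\tfrac{\mu D}{\epsilon}\big)\Big)$$

*calls.*

**Proof:**
We halve the distance bound $d$ until $q\stackrel{\rm def}{=}2L(G)d/\mu\le\frac12$. The cost of these stages is covered by the first three terms.

Now make a Newton step with radius $2d$. By (2.3), its residual is at most $q\mu d$. By (2.2), the new point is within distance $qd$ of $x^*$. So it is interior to the ball, and it is a $(q\mu d)$-solution on $C$. Replacing $d$ by $qd$ changes $q$ to $q^2$. Thus, after $i+1$ such steps the residual is at most $\mu D\,2^{-2^i}$. □

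## 3 Accelerated scheme for a sum of two operators

In this section $g=g_1+g_2$, where $g_1$ is almost a gradient. More precisely, we assume that on $Q$

$$g_1\text{ and }g_2\text{ are monotone},\qquad g\text{ is }\mu\text{-monotone},\qquad\|K_{g_1}(x)\|\le\tfrac{\mu}{64}. \tag{3.1}$$

As a substitute for differences of function values, we use the line integral

$$\Phi(x,y)=\int_0^1\langle g_1(x+\tau(y-x)),y-x\rangle\,d\tau.$$

**Lemma 3** *For all $x,y,z\in Q$ we have*

$$\Phi(x,y)\le\langle g_1(y),y-x\rangle, \tag{3.2}$$

$$\Phi(x,z)\le\Phi(x,y)+\Phi(y,z)+\tfrac{\mu}{64}\|z-x\|\,\|z-y\|. \tag{3.3}$$

**Proof:**
The integrand in $\Phi(x,y)$ is nondecreasing in $\tau$, which gives (3.2). The quantity $\Phi(x,y)+\Phi(y,z)-\Phi(x,z)$ is the circulation of $g_1$ around a triangle. By Green's formula, it is equal up to a sign to

$$\iint_{s,\tau\ge0,\ s+\tau\le1}2\big\langle K_{g_1}\big(z+s(x-z)+\tau(y-z)\big)(x-z),\,y-z\big\rangle\,ds\,d\tau.$$

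The domain of integration has area $\frac12$, and (3.3) follows. □

Replacing $Q$ by $Q(x_0,D)$ does not change the solution. So, in the next method and in Theorem 1, we assume that $Q=Q(x_0,D)$.

> **Method (3.4).** Choose an integer $n\ge1$. Set $v_0=x_0$, $\delta=D/\sqrt n$, and
> $$A_k=\frac{16}{\mu}\Big(\frac kn\Big)^3,\qquad a_k=A_k-A_{k-1},\qquad\alpha_k=\frac{a_k}{A_k}.$$
> For $k=1,\dots,n$ **iterate:**
>
> 1. Define $y_k(w)=x_{k-1}+\alpha_k(w-x_{k-1})$ and
> $$G_k(w)=a_kg_1(y_k(w))+A_kg_2(y_k(w))-A_{k-1}g_2(x_{k-1})+w-v_{k-1}.$$
> 2. By the process of Lemma 1 started at $v_{k-1}$, find a $\delta$-solution $w_k$ of $\mathrm{VI}(G_k,Q)$, with residual $e_k$.
> 3. Set $x_k=y_k(w_k)$ and $v_k=\pi_Q(w_k-e_k)$.

All points here are feasible, and $G_k$ is $1$-monotone. The local solver will be specified later.

**Theorem 1** *Under conditions (3.1), method (3.4) uses the local solver at most $3n$ times, and $\|x_n-x^*\|\le\frac12D$.*

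**Proof:**
Define $\mathcal E(x)=\Phi(x^*,x)+\langle g_2(x),x-x^*\rangle$. Using monotonicity of $g_2$, and then (1.1) and $\mu$-monotonicity of $g$, we get

$$\mathcal E(x)\ge\int_0^1\langle g(x^*+\tau(x-x^*)),x-x^*\rangle\,d\tau\ge\tfrac\mu2\|x-x^*\|^2. \tag{3.5}$$

Denote $s_k=a_kg_1(x_k)+A_kg_2(x_k)-A_{k-1}g_2(x_{k-1})$. By (2.1),

$$\begin{aligned}\langle s_k,w_k-x^*\rangle&\le\langle v_{k-1}-(w_k-e_k),w_k-x^*\rangle\\&=\tfrac12\|v_{k-1}-x^*\|^2-\tfrac12\|w_k-e_k-x^*\|^2+\tfrac12\|e_k\|^2-\tfrac12\|w_k-v_{k-1}\|^2\\&\le\tfrac12\|v_{k-1}-x^*\|^2-\tfrac12\|v_k-x^*\|^2+\tfrac12\delta^2-\tfrac12\|w_k-v_{k-1}\|^2.\end{aligned} \tag{3.6}$$

Let us bound the same product from below. Step 3 gives

$$a_k(w_k-x_k)=A_{k-1}(x_k-x_{k-1}),\qquad a_k(w_k-x_{k-1})=A_k(x_k-x_{k-1}).$$

In particular, $A_{k-1}\|x_k-x_{k-1}\|\,\|x_k-x^*\|\le4a_kD^2$. Hence, for the first operator,

$$\begin{aligned}a_k\langle g_1(x_k),w_k-x^*\rangle&=a_k\langle g_1(x_k),x_k-x^*\rangle+A_{k-1}\langle g_1(x_k),x_k-x_{k-1}\rangle\\&\overset{(3.2)}{\ge}a_k\Phi(x^*,x_k)+A_{k-1}\Phi(x_{k-1},x_k)\\&\overset{(3.3)}{\ge}A_k\Phi(x^*,x_k)-A_{k-1}\Phi(x^*,x_{k-1})-\tfrac{\mu}{16}a_kD^2.\end{aligned}$$

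For the second operator,

$$\begin{aligned}\langle A_kg_2(x_k)-A_{k-1}g_2(x_{k-1}),w_k-x^*\rangle={}&A_k\langle g_2(x_k),x_k-x^*\rangle-A_{k-1}\langle g_2(x_{k-1}),x_{k-1}-x^*\rangle\\&+\tfrac{A_kA_{k-1}}{a_k}\langle g_2(x_k)-g_2(x_{k-1}),x_k-x_{k-1}\rangle,\end{aligned}$$

and the last term is nonnegative. Thus,

$$\langle s_k,w_k-x^*\rangle\ge A_k\mathcal E(x_k)-A_{k-1}\mathcal E(x_{k-1})-\tfrac{\mu}{16}a_kD^2.$$

We combine this with (3.6) and sum over $k$. Since $A_0=0$, $A_n=16/\mu$ and $n\delta^2=D^2$, we obtain

$$\tfrac{16}{\mu}\mathcal E(x_n)+\tfrac12\sum_{k=1}^n\|w_k-v_{k-1}\|^2\le2D^2. \tag{3.7}$$

Together with (3.5), this proves $\|x_n-x^*\|\le\frac12D$.

Let $\rho_k$ be the distance from $v_{k-1}$ to the exact solution of $\mathrm{VI}(G_k,Q)$. By (2.2), $\rho_k\le\|w_k-v_{k-1}\|+\delta$. So (3.7) gives $(\sum_k\rho_k^2)^{1/2}\le2D+\sqrt n\,\delta=3D$. By Lemma 1, the number of local problems is at most $2n+9D^2/(9\delta^2)=3n$. □

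Theorem 1 holds for every $n$. This parameter controls the difficulty of the local problems. Denote

$$P_1(w)=a_kg_1(y_k(w)),\qquad P_2(w)=A_kg_2(y_k(w)),\qquad\kappa_i=\tfrac{L(g_i)D}{\mu}.$$

Then $L(P_1)\le a_k\alpha_k^2L(g_1)$ and $L(P_2)\le a_k\alpha_kL(g_2)$. Since

$$a_k\le\frac{48k^2}{\mu n^3},\qquad\alpha_k\le\frac3k, \tag{3.8}$$

we have for all $k\le n$

$$L(P_1)\,\delta\le\frac{432\,\kappa_1}{n^{7/2}},\qquad L(P_2)\,\delta\le\frac{144\,\kappa_2}{n^{5/2}}. \tag{3.9}$$

## 4 Methods with separate oracles

Assume that each of the operators $g_1$, $g_2$ has its own oracle. Let $n_1$ and $n_2$ be the smallest positive integers $n$ for which the first and, respectively, the second right-hand side in (3.9) is at most $\frac19$. Then

$$n_1=O(1+\kappa_1^{2/7}),\qquad n_2=O(1+\kappa_2^{2/5}).$$

**Lemma 4** *Under conditions (3.1), an $\epsilon$-solution of (1.1) can be found by*

$$O\Big(1+\kappa_1^{2/7}+\kappa_2^{2/5}+\ln\ln\big(3+\tfrac{\mu D}{\epsilon}\big)\Big)$$

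*calls of the two oracles.*

**Proof:**
Take $n=\max\{n_1,n_2\}$ in (3.4). Then $L(G_k)\delta\le\frac29$. By (2.3), a Newton step with radius $3\delta$ has residual at most $\frac92L(G_k)\delta^2\le\delta$, so it is a local solver. By Theorem 1, we halve the distance bound by $O(n)$ calls. The same argument works for every distance bound $d\le D$. It remains to apply Lemma 2 with $T=\kappa_1^{2/7}+\kappa_2^{2/5}$. □

If we use this method itself as a local solver, then each term is called only as often as it would be in the absence of the other.

**Theorem 2** *Let $g=\nabla f+h$ be $\mu$-monotone, where $\nabla f$ and $h$ are monotone. Put $\kappa_f=L(\nabla f)D/\mu$ and $\kappa_h=L(h)D/\mu$. Then the distance bound can be halved by $O(1+\kappa_f^{2/7})$ calls for $\nabla f$ and $O(1+\kappa_h^{2/5})$ calls for $h$.*

**Proof:**
Apply (3.4) with $g_1=\nabla f$, $g_2=h$ and $n=\min\{n_1,n_2\}$. Let $n=n_i$. To solve a local problem on $Q(z,3\delta)$, replace the term $P_i$ of $G_k$ by its linearization at $z$. By (3.9), this changes the operator on the ball by at most $\frac92L(P_i)\delta^2\le\frac\delta2$. The new operator is still $1$-monotone, and it is the sum of the other term and a known affine monotone operator.

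We find a $\frac\delta2$-solution of the new problem by Lemma 4, with distance bound $3\delta$.

- If $i=2$, we take $P_1$ as the first operator and the affine part as the second. This needs $O(1+(L(P_1)\delta)^{2/7})=O(n_1/n)$ calls for $\nabla f$.
- If $i=1$, we take zero as the first operator. This needs $O(1+(L(P_2)\delta)^{2/5})=O(n_2/n)$ calls for $h$.

Adding the linearization error to the residual, we get a $\delta$-solution of the local problem. The oracle for $g_i$ is called twice. Since there are at most $3n$ local problems, the totals are $O(n_1)$ and $O(n_2)$. □

For example, Theorem 2 applies to $\min_x\max_y\{f_1(x)+\phi(x,y)-f_2(y)\}$ with strongly convex $f_1,f_2$ and convex-concave $\phi$. The exponent $2/5$ is then paid only for the third derivatives of the coupling $\phi$.

## 5 Methods with a single oracle

Now we have only an oracle for $g$, and no splitting is assumed to exist. We use scheme (3.4) on two levels. On the outer level the whole operator plays the role of $g_2$. The local problems are then so small that the skew-symmetric part is almost constant on each of them. After separating this constant, they satisfy (3.1).

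**Theorem 3** *Let $g$ be $\mu$-monotone on $Q$, with $L(g)\le L$, and let (1.2) hold. Then an $\epsilon$-solution of (1.1) can be found by a deterministic method with*

$$O\Big(1+(N\kappa)^{2/7}+\ln\ln\big(3+\tfrac{\mu D}{\epsilon}\big)\Big)$$

*calls of the oracle for $g$.*

**Proof:**
Let us check the assumption of Lemma 2. For a distance bound $d\le D$, put

$$\kappa_d=\frac{Ld}{\mu},\qquad N_d=\min\big\{N,\ \max\{1,\kappa_d^{2/5}\}\big\}.$$

From (1.3) and $\omega(r)\le Lr$ we get

$$\omega(dN_d^{-3/2})\le\mu N_d,\qquad N_d\le1+(N_d\kappa_d)^{2/7}. \tag{5.1}$$

Apply (3.4) with $d$ in place of $D$, and with $g_1=0$, $g_2=g$, $n=\lceil2^{15}N_d\rceil$.

Consider a local problem on $Q(z,3\delta)$. We have $K_{G_k}(w)=a_kK_g(y_k(w))$. By concavity, $\omega(\tau r)\le\tau\omega(r)$ for $\tau\ge1$. Hence, for $w\in Q(z,3\delta)$,

$$\|K_{G_k}(w)-K_{G_k}(z)\|\overset{(3.8)}{\le}\frac{48k^2}{\mu n^3}\,\omega\Big(\frac{9\delta}{k}\Big)\le\frac{48k^2}{\mu n^3}\cdot\frac{9n}{k}\,\omega(dn^{-3/2})\overset{(5.1)}{\le}\frac{432N_d}{n}\le\frac1{64}.$$

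One call gives us $K_{G_k}(z)$. Define

$$\hat g_2(w)=K_{G_k}(z)\,w,\qquad\hat g_1=G_k-\hat g_2.$$

On $Q(z,3\delta)$ this splitting satisfies (3.1) with $1$ in place of $\mu$. Moreover, $L(\hat g_2)=0$, and $L(\hat g_1)\delta\le144\kappa_dn^{-5/2}$ by (3.9). Both oracles are simulated by one call for $g$. So Lemma 4, with distance bound $3\delta$ and $\epsilon=\delta$, provides a local solver with $O(1+\kappa_d^{2/7}n^{-5/7})$ calls.

By Theorem 1 and (5.1), the cost of halving the distance bound is

$$O\big(n+(n\kappa_d)^{2/7}\big)=O\big(1+(N\kappa)^{2/7}(d/D)^{2/7}\big).$$

Now Lemma 2 applies with $T=(N\kappa)^{2/7}$. □

**Corollary 1** *Let $g$ be monotone, with $L(g)\le L$, and let (1.2) hold. Assume that (1.1) has a solution within distance $D$ of $x_0$. Define $\kappa$ and $N$ with $\mu=\epsilon/D$. Then a $3\epsilon$-solution can be found by $O(1+(N\kappa)^{2/7})$ calls.*

**Proof:**
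The operator $g(x)+\mu(x-x_0)$ is $\mu$-monotone, with the same $L$ and $\omega$. Let $x_\mu$ be the solution of its variational inequality. Adding the inequalities that define $x_\mu$ and $x^*$, we get $\langle x_\mu-x_0,x^*-x_\mu\rangle\ge0$, and so $\|x_\mu-x_0\|\le D$. By Theorem 3 we find an $\epsilon$-solution $w$ of the regularized problem. By (2.2), $\|w-x_0\|\le2D$. Hence its residual in the original problem is at most $\epsilon+2\mu D=3\epsilon$. □

## 6 Lower complexity bound

The hard operator is a chain of $p$ elastic lines, each with $m$ links. An unstretched link is slack and invisible to the oracle, so a method can discover only one link per call.

A purely elastic chain would not carry a displacement to its far end. We therefore add a smooth non-symmetric transport term, which acts on the endpoints of the lines. At each endpoint this term depends on the *next* endpoint and not on the previous one, so it reveals nothing ahead. Such a term is not monotone, and the lines must compensate for it even when their links are slack. This is the purpose of the functions $b_j$ below. They keep each line stiff from end to end, while on the unexplored part of the chain they telescope.

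Fix an even function $\theta\in C^\infty(\mathbb R)$ with $0\le\theta\le1$ and $|\theta'|\le1$, equal to one on $[-2,2]$ and to zero outside $(-4,4)$. Define $\sigma,\chi,\psi,\varphi$ by

$$\sigma'(\tau)=\theta(\tau),\qquad\chi(\tau)=\tau-\sigma(\tau),\qquad\psi''(\tau)=1-\theta(2\tau),\qquad\varphi''(\tau)=\theta(\tau/2),$$

where $\sigma,\psi,\psi',\varphi,\varphi'$ vanish at zero. Then

$$\sigma(\tau)=\tau,\qquad\chi(\tau)=\psi(\tau)=0,\qquad\varphi(\tau)=\tfrac12\tau^2\qquad\text{for }|\tau|\le1, \tag{6.1}$$

and everywhere

$$|\sigma|\le4,\qquad|\varphi'|\le8,\qquad\max\{1-\sigma',|\sigma''|\}\le\psi'',\qquad\max\{\sigma',|\sigma''|\}\le\varphi''. \tag{6.2}$$

Let $p,m\ge1$ be integers. In this section $n=pm$. We equip $\mathbb R^n$ with the inner product $\langle t,u\rangle=\sum_i\gamma_it_iu_i$, where

$$\gamma_n=p,\qquad\gamma_{jm}=1\ \ (1\le j<p),\qquad\gamma_i=\tfrac1m\ \text{ for all other }i.$$

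Note that $\sum_i\gamma_i\le3p$. Norms and gradients refer to this inner product. Put

$$\mu_0=\frac1{24p},\qquad P=\frac{304}{\mu_0},\qquad D_0=6P\sqrt p,\qquad\lambda_0=32+\mu_0.$$

For $t\in\mathbb R^n$ we set $t_0=P$, and define

$$d_i=m(t_{i-1}-t_i),\qquad\xi_j=t_{jm},\qquad b_j=\sigma(\xi_j)+\frac1m\sum_{i\in I_j}\sigma(d_i),$$

where $I_j=\{(j-1)m+1,\dots,jm\}$. Consider the function $F$ and the operator $R$ given by

$$F(t)=\frac{27}{m}\sum_{i=1}^n\psi(d_i)+\frac32\sum_{j=1}^pb_j^2-3\sum_{j=1}^{p-1}\varphi(\xi_j)+32\sum_{i=1}^n\gamma_i\varphi(t_i)+\frac{\mu_0}2\|t\|^2, \tag{6.3}$$

$$\langle R(t),u\rangle=\sum_{j=1}^{p-1}\big(\chi(\xi_{j+1})-\chi(\xi_j)\big)u_{jm}. \tag{6.4}$$

Our operator is $g=\nabla F+R$. We also write it as $g=\nabla f+h$, where

$$f=F-q,\qquad h=R+\nabla q,\qquad q(t)=\frac12\sum_{j=1}^p(\xi_j-\xi_{j-1})^2+2\sum_{j=1}^p\varphi(\xi_j).$$

**Lemma 5** *For all $t,u\in\mathbb R^n$ we have*

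$$\langle\nabla^2f(t)u,u\rangle\ge\mu_0\|u\|^2,\qquad\langle h'(t)u,u\rangle\ge\tfrac12u_n^2. \tag{6.5}$$

*Moreover, $L(\nabla f)=O(m^{7/2})$, $L(h)=O(1)$, and $\|h'(t)\|=O(1)$.*

**Proof:**
Dots denote derivatives along $u$, and we set $u_0=0$. Let

$$\eta_j=u_{jm},\qquad\Delta_j=\eta_j-\eta_{j-1},\qquad Y_j=\frac1m\sum_{i\in I_j}\psi''(d_i)\dot d_i^2,\qquad Z_j=\varphi''(\xi_j)\eta_j^2.$$

Then $\ddot q=\sum_j(\Delta_j^2+2Z_j)$. The sum of $\dot d_i$ over $I_j$ telescopes, and so

$$-\Delta_j=\frac1m\sum_{i\in I_j}\dot d_i=\dot b_j+\frac1m\sum_{i\in I_j}(1-\sigma'(d_i))\dot d_i-\sigma'(\xi_j)\eta_j.$$

By the Cauchy–Schwarz inequality and (6.2), $\Delta_j^2\le3(\dot b_j^2+Y_j+Z_j)$. Also by (6.2), $|b_j|\le8$ and $|\ddot b_j|\le Y_j+Z_j$. Hence the second derivative of $\frac32b_j^2$ satisfies

$$3\dot b_j^2+3b_j\ddot b_j\ge\Delta_j^2-27(Y_j+Z_j).$$

Since $\gamma_{jm}\ge1$ and $\varphi''\ge0$, we obtain

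$$\ddot F\ge\sum_{j=1}^p\big[27Y_j+\Delta_j^2-27(Y_j+Z_j)-3Z_j+32Z_j\big]+\mu_0\|u\|^2=\ddot q+\mu_0\|u\|^2.$$

This is the first inequality in (6.5).

For the second one, we sum by parts and use the identity $\sum_j\eta_j\Delta_j=\frac12\eta_p^2+\frac12\sum_j\Delta_j^2$:

$$\begin{aligned}\langle R'(t)u,u\rangle&=\chi'(\xi_p)\eta_p^2-\sum_{j=1}^p\chi'(\xi_j)\eta_j\Delta_j\\&=\tfrac12\eta_p^2-\tfrac12\sum_{j=1}^p\Delta_j^2-\sigma'(\xi_p)\eta_p^2+\sum_{j=1}^p\sigma'(\xi_j)\eta_j\Delta_j\\&\overset{(6.2)}{\ge}\tfrac12\eta_p^2-\sum_{j=1}^p\big(\Delta_j^2+\tfrac32Z_j\big)\ \ge\ \tfrac12u_n^2-\ddot q.\end{aligned}$$

Let us estimate the derivatives. The operator $h$ involves only the coordinates $\xi_j$, whose weights are at least one. Each of them enters a bounded number of terms, and these terms have bounded first and second derivatives. This gives both bounds for $h$, and $|\dddot q|=O(\|u\|^3)$.

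Now let $\|u\|=1$. Then $\sum_iu_i^2\le m$ and $\sum_i\dot d_i^2\le4m^3$. Denote $\nu_j^2=\eta_j^2+\frac1m\sum_{i\in I_j}\dot d_i^2$. We have $\sum_j\nu_j^2\le5m^2$, $|\dot d_i|\le2m^{3/2}$ and $|\eta_j|\le1$. Therefore

$$|\dot b_j|=O(m),\qquad|\ddot b_j|\le\nu_j^2,\qquad|\dddot b_j|=O(m^{3/2}\nu_j^2),\qquad\frac1m\sum_{i\in I_j}|\dot d_i|^3\le2m^{3/2}\nu_j^2.$$

So the first two sums in (6.3) have third derivative $O(m^{3/2}\sum_j\nu_j^2)=O(m^{7/2})$. The remaining terms contribute $O(\sum_i\gamma_i|u_i|^3)=O(\sqrt m)$. By polarization, $L(\nabla f)=O(m^{7/2})$. □

By (6.5), the operator $g$ has a unique zero $t^*$. We show that a constant part of it lies in the last coordinate.

**Lemma 6** *We have $\|t^*\|\le D_0$. If $|t_n|\le1$, then $\|t-t^*\|>\frac1{16}D_0$.*

**Proof:**
Let $\bar t=(P,\dots,P)$, so that $\|\bar t\|\le P\sqrt{3p}$. We have $R(\bar t)=0$. In a neighborhood of $\bar t$, all $\psi(d_i)$ vanish and $b_j=\sigma(\xi_j)+\xi_{j-1}-\xi_j$. At $\bar t$ this gives $|b_j|\le4$ and $|\dot b_j|\le|\eta_{j-1}|+|\eta_j|$. Hence

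$$|\langle g(\bar t),u\rangle|\le(24+3\cdot8+32\cdot8+\mu_0P)\sum_i\gamma_i|u_i|\le2\mu_0P\sqrt{3p}\,\|u\|.$$

Denote $\rho=\|\bar t-t^*\|$. Integrating (6.5) along the segment $[t^*,\bar t]$, we get

$$\mu_0\rho^2+\tfrac12(P-t_n^*)^2\le\langle g(\bar t),\bar t-t^*\rangle\le2\mu_0P\sqrt{3p}\,\rho.$$

Thus $\rho\le2P\sqrt{3p}$, and $\|t^*\|\le3P\sqrt{3p}\le D_0$. Maximizing in $\rho$, we also get

$$\tfrac12(P-t_n^*)^2\le3\mu_0pP^2=\tfrac18P^2.$$

So $t_n^*\ge\frac12P$. If $|t_n|\le1$, then $\|t-t^*\|\ge\sqrt p\,(\frac12P-1)>\frac1{16}D_0$. □

Denote by $\Pi_k$ the projection that sets to zero all coordinates with indices greater than $k$. Consider the open sets

$$\mathcal T_k=\big\{t\in\mathbb R^n:\ |t_i|<\tfrac1{2m}\ \text{ for all }i\ge k\big\},\qquad1\le k\le n.$$

**Lemma 7** *For all $t\in\mathcal T_k$ we have*

$$g(t)=\Pi_kg(\Pi_kt)+\lambda_0(t-\Pi_kt). \tag{6.6}$$

**Proof:**
Note that $\Pi_kt\in\mathcal T_k$. On $\mathcal T_k$ we have $|d_i|<1$ for $i>k$, so (6.1) applies to these $d_i$ and to all $t_i$ with $i\ge k$. In particular, the first sum in (6.3) depends only on $\Pi_kt$. For $b_j$ there are three cases.

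- If $jm\le k$, then $b_j$ depends only on $\Pi_kt$.
- If $(j-1)m\le k<jm$, then the terms with $i>k$ add up to $t_k-\xi_j$. Hence $b_j=t_k+\frac1m\sum_{i\in I_j,\,i\le k}\sigma(d_i)$, which again depends only on $\Pi_kt$.
- If $k<(j-1)m$, then $b_j=\xi_{j-1}$, and $\frac32b_j^2$ cancels the term $-3\varphi(\xi_{j-1})$.

The last case removes all terms of the third sum in (6.3) that involve coordinates beyond $k$. Therefore, on $\mathcal T_k$,

$$F(t)=F(\Pi_kt)+\tfrac12\lambda_0\|t-\Pi_kt\|^2.$$

Finally, $\chi(\xi_j)=0$ for $jm>k$, so (6.4) gives $R(t)=\Pi_kR(\Pi_kt)$. □

**Theorem 4** *There are absolute constants $c,C_0>0$ with the following property. Let $\mu,L,D,\omega$ be as in Section 1, with $\kappa\ge C_0$. Let $\dim E$ be large enough, $x_0=0$, and $Q=\{x\in E:\|x\|\le D\}$. For every randomized method that makes fewer than $c(N\kappa)^{2/7}$ calls and returns $\hat x\in Q$, there is a $\mu$-monotone operator $g$, with $L(g)\le L$ and satisfying (1.2), such that*

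$$\mathrm{Prob}\big(\|\hat x-x^*\|>\tfrac1{16}D\big)\ge\tfrac34.$$

*This operator has the form $\nabla f+h$, where $f$ is convex, $L(\nabla f)\le L$, $h$ is monotone, and $\|h'(x)-h'(y)\|\le\omega(\|x-y\|)$.*

**Proof:**
**1. Random embedding.** First we work in the ball of radius $D_0$. Let $U:\mathbb R^n\to E$ be a uniformly distributed linear isometry, and let $U_k=U\Pi_k$. Define

$$g_U(x)=Ug(U^*x)+\lambda_0(x-UU^*x),\qquad g_U^k(x)=U_kg(U_k^*x)+\lambda_0(x-U_kU_k^*x).$$

The zero of $g_U$ is $Ut^*$. If we attach the term $\lambda_0(x-UU^*x)$ to the gradient part, then $g_U$ inherits the splitting, the monotonicity properties and the derivative bounds of Lemma 5. By (6.6), $g_U=g_U^k$ on the open set $\{x:U^*x\in\mathcal T_k\}$.

Consider a method with $n-1$ calls. Run it in a simulation where call number $k$ is answered with the operator $g_U^k$. Let $x_1,\dots,x_{n-1}$ be its test points, and $x_n$ its output. The point $x_k$ depends only on $U_{k-1}$ and on the random choices of the method.

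Given these, for $i\ge k$ the image under $U$ of the $i$th normalized basis vector is uniform on the unit sphere of a subspace of dimension at least $\dim E-n$. Since $\gamma_i\ge\frac1m$, the expectation of $(U^*x_k)_i^2$ is at most $mD_0^2/(\dim E-n)$. By Chebyshev's inequality and the union bound, the event

$$U^*x_k\in\mathcal T_k,\qquad k=1,\dots,n,$$

has probability at least $\frac34$, provided that $\dim E\ge n+16n^2m^3D_0^2$.

On this event, by induction on $k$, the simulation coincides with the true run on $g_U$. Moreover, $|(U^*x_n)_n|\le1$, and Lemma 6 gives $\|x_n-Ut^*\|>\frac1{16}D_0$. Hence there is a fixed $U$ for which the true run has this error with probability at least $\frac34$.

**2. Scaling.** Let $\lambda=\mu/\mu_0$ and $r=D/D_0$. Consider $\tilde g(x)=\lambda r\,g_U(x/r)$, with the corresponding splitting $\nabla\tilde f+\tilde h$. This operator is $\mu$-monotone, and its zero belongs to $Q$. We have $\lambda=24\mu p$ and $D_0=\Theta(p^{3/2})$. So, by Lemma 5, there is an absolute constant $C_0\ge1$ such that

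$$\max\{L(\tilde g),L(\nabla\tilde f)\}\le C_0\,\frac{\mu}{D}\,p^{5/2}m^{7/2}, \tag{6.7}$$

$$\|\tilde h'(x)-\tilde h'(y)\|\le C_0\,\mu p\,\min\Big\{1,\frac{p^{3/2}}{D}\|x-y\|\Big\}. \tag{6.8}$$

**3. Choice of $p$ and $m$.** Take

$$p=\max\{1,\lfloor N/C_0\rfloor\},\qquad m=\Big\lfloor\Big(\frac{\kappa}{C_0p^{5/2}}\Big)^{2/7}\Big\rfloor.$$

Since $\omega(\tau)\le L\tau$, we have $N^{5/2}\le\kappa$. Together with $\kappa\ge C_0$, this gives $m\ge1$. The right-hand side of (6.7) is at most $L$.

If $p=1$, then $R=0$. In this case $\tilde g$ is itself the gradient of a convex function, and we use the splitting with zero monotone term.

If $p\ge2$, then $N>1$, and so $\omega(DN^{-3/2})=\mu N$. Since $\omega$ is concave and nondecreasing,

$$\omega(\tau)\ge\mu N\min\{1,N^{3/2}\tau/D\}.$$

As $C_0p\le N$, the right-hand side of (6.8) is at most $\omega(\|x-y\|)$. This also gives (1.2), because $K_{\tilde g}=K_{\tilde h}$.

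Finally, $p\ge N/(2C_0)$. Hence $n=pm\ge\frac12(p\kappa/C_0)^{2/7}\ge c(N\kappa)^{2/7}$ for an absolute constant $c>0$. □

Theorems 3 and 4 prove (1.4). The simulated and true operators agree in a neighborhood of each test point. So the lower bound remains valid if the oracle returns all derivatives of $g$.

**Corollary 2** *Consider the class of $\mu$-monotone operators $\nabla f+h$ from Theorem 2, with $C_0\le\kappa_h\le\kappa_f$, and the task of dividing the distance bound by $16$.*

1. *With separate oracles, the optimal numbers of calls are $\Theta(\kappa_f^{2/7})$ for $\nabla f$ and $\Theta(\kappa_h^{2/5})$ for $h$. One method attains both.*
2. *With an oracle for the sum, the optimal number of calls is $\Theta(\kappa_f^{2/7}\kappa_h^{4/35})$.*

**Proof:**
Let $L_f$ and $L_h$ be the Lipschitz constants that define the class. The upper bounds in item 1 follow from four applications of Theorem 2. For the first lower bound, use Theorem 4 with $L=L_f$ and $\omega=0$. Then $p=1$, and we can take $h=0$. For the second one, use it with $L=L_h$ and $\omega(r)=L_hr$, and take $f=0$, $h=g$.

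In item 2, let $\omega(r)=L_hr$, so that $N=\kappa_h^{2/5}$. Apply Theorem 3 with $L=L_f+L_h\le2L_f$, and Theorem 4 with $L=L_f$. □

For example, if $\kappa_h=\kappa_f^{5/7}$, then the two complexities are $\kappa_f^{14/49}$ and $\kappa_f^{18/49}$.

## 7 Discussion

**Monotone problems.** In view of (2.2), Theorem 4 with $\mu$ proportional to $\epsilon/D$ shows that Corollary 1 is also sharp. For instance, let $K_g$ be Lipschitz continuous with constant $H\le L$. Then the best residual that can be guaranteed after $k$ calls, for $k$ above an absolute constant, is of the order

$$\frac{LD^2}{k^{7/2}}+\frac{L^{5/7}H^{2/7}D^2}{k^{5/2}}.$$

Thus the complexity of minimization is preserved exactly as long as $HD^2$ is at most of the order of the required residual.

**Unknown asymmetry.** The method of Theorem 3 uses $\omega$ only through an upper bound on $N$, and this bound need not be known. We can try the values $1,2,4,\dots$ with $\epsilon=\mu^2/(4L)$, and interrupt each run when it exceeds its budget. Success is certified by the residual of the last Newton step, provided that this step is interior to its ball. The budgets grow geometrically, and the Newton steps that follow do not depend on $N$. So one method, knowing only $\mu$, $L$ and $D$, is optimal for all moduli $\omega$ at once.

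**Auxiliary problems.** Each Newton step is an affine strongly monotone variational inequality on the intersection of $Q$ with at most four balls. We assumed that these problems are solved exactly. We did not estimate their arithmetic cost, and we made no attempt to reduce the numerical constants.

**Saddle-point problems.** Our upper bounds apply to convex-concave functions, with $\omega$ being a modulus of continuity of the mixed block of the Hessian. The hard operator of Section 6 is not built from a saddle function. Whether (1.4) can be improved on this subclass remains open.
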